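# A SHORT PROOF OF SOLVABILITY FOR SPECTRAL APPROXIMATIONS OF PARAMETRIC CONSTRAINED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu proved that the spectral stochastic finite-element approximation of a parametric equality-constrained optimization problem has a solution for every sufficiently large polynomial degree. The theorem assumes a coercive objective, a smooth solution mapping, polynomial growth of the orthonormal basis, and a full-rank constraint Jacobian that satisfies a small variation condition. We give a short proof, in which a feasible point is obtained from one explicit contraction. No inf-sup estimate or Kantorovich theorem is needed. The same proof raises the threshold in the small variation condition from 1/4 to 1, and an example shows that it cannot be raised further.

**Key words.** spectral approximations, stochastic finite element, constrained optimization, contraction mapping.

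**AMS subject classifications.** 65K05, 42C05.

## 1. Introduction

When the data of an optimization problem depend on a parameter $\omega$, one often needs the whole solution mapping $x^*(\omega)$. Sampling methods solve one problem for each parameter value. The spectral stochastic finite-element method (SFEM) [5] instead looks for a single polynomial in $\omega$. In Anitescu's formulation [1], this polynomial minimizes the expected objective subject to the Galerkin projection of the constraints.

The projected constraints are nonlinear equations that need not have a solution. The main theorem of [1], Theorem 3.8, states that under suitable assumptions the discrete problem is nevertheless solvable for all large degrees. Its proof, the only earlier one known to us, reaches feasibility in four steps:

1. a lower bound for the inf-sup constant of the discrete Jacobian;
2. a Lipschitz estimate for that Jacobian;
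3. an application of a Kantorovich theorem for nonsquare systems;
4. a proof that the orthogonal expansion of $x^*$ converges uniformly.

Our purpose is to prove the theorem without these steps. We start from a best uniform approximation $y$ of $x^*$ and look for a feasible point of the form $y+\Pi Bv$. Here $B(\omega)$ is a right inverse of the *original* constraint Jacobian, $\Pi$ is the projection onto polynomials, and $v$ is an unknown polynomial. The constraints become a square system in $v$, and the small variation condition shows at once that this system differs from the identity by a contraction.

The ingredients are classical. Solving an underdetermined equation by successive linear corrections goes back to Lyusternik and to Graves [6]. Contraction arguments for discretized nonlinear problems are standard; see Brezzi, Rappaz, and Raviart [3]. The identity (3.5) below rests on the usual formula for a product of truncated Toeplitz operators [2], and a dual form of the same splitting occurs in [1, Lemma 3.3]. From [1] we also keep the inequality (2.1) and the plan of combining feasibility with bounded level sets. In related recent work, Venier et al. [7] study Galerkin solutions of square systems with one parameter, under a definiteness assumption on the Jacobian.

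No result of [1] is used in our proofs. Beyond textbook analysis we need only Jackson's approximation theorem, which is also used in [1].

## 2. Background on Spectral Methods

We work in the setting of [1]. The set $\Omega\subset\mathbb R^m$ is compact with nonempty interior, and $W$ is a probability density on $\Omega$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and
$$
\langle u\rangle=\int_\Omega u\,W\,d\omega,\qquad \|u\|_W=\langle|u|^2\rangle^{1/2},\qquad \|u\|_\infty=\sup_{\Omega}|u|.
$$
We assume that $\|\cdot\|_W$ is a norm on continuous functions. Clearly $\|u\|_W\le\|u\|_\infty$.

Let $P_0,P_1,\dots$ be an orthonormal polynomial basis of $L^2_W$, ordered so that $P_0,\dots,P_{M_K}$ span the polynomials of total degree at most $K$. Let $V_K^l$ be the space of such polynomials with values in $\mathbb R^l$, and let $\Pi=\Pi^K$ be the orthogonal projection onto it. The Cauchy–Schwarz inequality, applied to $u=\sum_k u_kP_k$, gives
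$$
\|u\|_\infty\le\Lambda_K\|u\|_W\quad(u\in V_K^l),\qquad 
\Lambda_K=\max_{\omega\in\Omega}\Big(\sum_{k=0}^{M_K}P_k(\omega)^2\Big)^{1/2}\ge1, \tag{2.1}
$$
and $\Lambda_K$ is the best constant in this inequality.

The basis has *polynomial growth* if
$$
\Lambda_K=O(K^s)\quad\text{for some }s. \tag{2.2}
$$
Since $M_K+1=\binom{m+K}{m}$, this is condition (2.4) of [1], on which the proof of Theorem 3.8 there relies. On $[-1,1]^m$ we have $\Lambda_K\le(2K+1)^{m/2}$ for the tensor Chebyshev weight and $\Lambda_K\le(K+1)^m$ for the Legendre weight. These estimates follow from the univariate bounds $P_k^2\le2$ and $P_k^2\le2k+1$, respectively, with $P_0=1$.

Put $E_K(u)=\min_{y\in V_K^l}\|y-u\|_\infty$. *Jackson's theorem* [4] states that if $q\ge1$ and $u$ has Lipschitz derivatives of order $q-1$ on a cube containing $\Omega$, then
$$
E_K(u)=O(K^{-q}). \tag{2.3}
$$
We call $u$ *smooth* if it is infinitely differentiable in a neighborhood of $\Omega$. Multiplying by a cutoff function shows that a smooth function satisfies (2.3) for every $q$.

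## 3. Constrained Optimization Problems

Let $f:\mathbb R^n\times\Omega\to\mathbb R$ and $g:\mathbb R^n\times\Omega\to\mathbb R^p$. For each $\omega\in\Omega$, let $x^*(\omega)$ be a solution of
$$
(O)\qquad \min_{x\in\mathbb R^n} f(x,\omega)\quad\text{subject to}\quad g(x,\omega)=0.
$$

**Notation.** If $x$ is a function on $\Omega$, then $g(x)$ denotes the function $\omega\mapsto g(x(\omega),\omega)$, and similarly for $f$ and for derivatives. Thus $g(x^*)=0$. Matrix-valued functions act by pointwise multiplication, so $\Pi Bv$ means $\Pi(Bv)$.

### 3.1. SFEM formulation

The approximation of degree $K$ is
$$
(SO(K))\qquad \min_{x\in V_K^n}\ \langle f(x)\rangle\quad\text{subject to}\quad \Pi g(x)=0.
$$
In coordinates, the constraints read $\langle g(x)P_k\rangle=0$ for $0\le k\le M_K$.

### 3.2. Assumptions

**H1.** The function $f$ is continuous, and $f(x,\omega)\to\infty$ as $|x|\to\infty$, uniformly in $\omega$.

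**H2.** The functions $g$, $\nabla_xg$, and $x^*$ are continuous.

**H3.** The matrix $A=\nabla_xg(x^*)$ has a continuous right inverse $B$, so that $A(\omega)B(\omega)=I_p$ on $\Omega$. We put $C_G=\|A\|_\infty$ and $\beta=\|B\|_\infty$.

**H4** (small variation). There is a constant $c$ with $cC_G<1$ such that, for all $K$,
$$
\|(I-\Pi)Bh\|_W\le c\,\|h\|_W,\qquad h\in V_K^p. \tag{3.1}
$$

**Discussion.** These conditions follow from assumptions [A1]–[A7] of [1].

Assumption [A1] gives $f(x,\omega)\ge\chi(|x|^\gamma)$, where $\gamma>0$ and $\chi$ has bounded level sets, so that $\chi(t)\to\infty$ as $t\to\infty$. Assumptions [A2] and [A4] give Lipschitz derivatives for $f$, $g$, and $x^*$. Hence H1 and H2 hold. For H3 we take the right inverse $B=G^\dagger$ of [1, (3.5)].

Assumption [A6] bounds by $c$ the norm of each matrix with blocks
$$
\langle P_iB^TP_j\rangle,\qquad 0\le i\le N<j\le N+Q.
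$$
(These blocks are printed in [1] with $\nabla_xG^\dagger$ in place of $B^T$, although $G^\dagger$ does not depend on $x$. Their stated size $p\times n$, and their use in bounding $T_2$ in Lemma 3.3 there, fix the meaning.) For $N=M_K$, the transpose of this matrix maps the coefficients of $h\in V_K^p$ to the coefficients of $Bh$ with indices $M_K+1,\dots,M_K+Q$. Letting $Q\to\infty$ gives (3.1). Finally, [A7] states that $cC_G<1/4$.

### 3.3. Solvability and convergence results

We first show that a good approximation of $x^*$ can be corrected to a feasible point.

**Lemma 3.1.** *Assume H2–H4. There are constants $C,\eta>0$, independent of $K$, with the following property. If $y\in V_K^n$ satisfies*
$$
\|y-x^*\|_\infty+C\Lambda_K\|y-x^*\|_W\le\eta, \tag{3.2}
$$
*then $(SO(K))$ has a feasible point $\bar x$ with $\|\bar x-y\|_W\le C\|y-x^*\|_W$.*

**Proof.** Choose $\varepsilon>0$ such that $\kappa=cC_G+\varepsilon\beta<1$. Since $\nabla_xg$ is uniformly continuous on compact sets, there is $\eta>0$ such that
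$$
|\nabla_xg(x,\omega)-A(\omega)|\le\varepsilon\quad\text{whenever }|x-x^*(\omega)|\le\eta. \tag{3.3}
$$
Put $R=(C_G+\varepsilon)/(1-\kappa)$, $C=\beta R$, and $\delta=\|y-x^*\|_W$. For $v\in V_K^p$ define
$$
x_v=y+\Pi Bv\in V_K^n,\qquad T(v)=v-\Pi g(x_v)\in V_K^p. \tag{3.4}
$$
We show that $T$ is a contraction of the ball $\mathcal B=\{v\in V_K^p:\|v\|_W\le R\delta\}$ into itself.

Let $v\in\mathcal B$. Then $\|x_v-y\|_W\le C\delta$, so $\|x_v-x^*\|_\infty\le\eta$ by (2.1) and (3.2). By H2 we may differentiate $T$ under the integral sign. Every $h\in V_K^p$ satisfies $h=\Pi ABh$, and therefore
$$
T'(v)h=h-\Pi\,\nabla_xg(x_v)\,\Pi Bh
=\Pi\Big[A(I-\Pi)Bh+\big(A-\nabla_xg(x_v)\big)\Pi Bh\Big]. \tag{3.5}
$$
By (3.1) and (3.3), the right side has norm at most $(C_Gc+\varepsilon\beta)\|h\|_W=\kappa\|h\|_W$. Thus $T$ is $\kappa$-Lipschitz on the convex set $\mathcal B$.

Since $g(x^*)=0$, the mean value inequality at each $\omega$ and (3.3) give
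$$
\|T(0)\|_W\le\|g(y)-g(x^*)\|_W\le(C_G+\varepsilon)\delta=(1-\kappa)R\delta.
$$
Hence $T(\mathcal B)\subset\mathcal B$, and the contraction principle gives a fixed point $v\in\mathcal B$. By (3.4), $\Pi g(x_v)=0$, and we take $\bar x=x_v$. □

**Lemma 3.2.** *Assume H1. The objective of $(SO(K))$ has bounded level sets in $V_K^n$.*

**Proof.** Suppose that $\|x_j\|_W\to\infty$ while $\langle f(x_j)\rangle$ stays bounded above. Since $V_K^n$ has finite dimension, we may assume that $x_j/\|x_j\|_W$ converges uniformly to some $u$ with $\|u\|_W=1$. The set $\{u\ne0\}$ has positive probability. On it $|x_j|\to\infty$, and hence $f(x_j)\to\infty$. Since H1 makes $f$ bounded below, Fatou's lemma gives $\langle f(x_j)\rangle\to\infty$, a contradiction. □

The second statement of the next theorem contains [1, Theorem 3.8].

**Theorem 3.3.** *Assume H1–H4. If $\Lambda_KE_K(x^*)\to0$, then there is $K_0$ such that $(SO(K))$ has a solution for all $K\ge K_0$. In particular, this is the case if $x^*$ is smooth and the basis has polynomial growth.*

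**Proof.** Let $y\in V_K^n$ be a best uniform approximation of $x^*$. The left side of (3.2) is at most $(1+C)\Lambda_KE_K(x^*)$, so Lemma 3.1 makes $(SO(K))$ feasible for all large $K$. The feasible set is closed, and the objective is continuous and has bounded level sets by Lemma 3.2. The minimum is therefore attained. For the second statement, use (2.2) and (2.3) with $q>s$. □

This completes the proof of the main theorem.

**Note.** In [1], smoothness enters only through the estimate $\delta_K=\|x^*-\Pi^Kx^*\|_W=O(K^{-q})$ for all $q$. Together with (2.2), that estimate also suffices here, so our definition of smoothness loses nothing. Indeed, the bounds $\|\Pi^{K+1}x^*-\Pi^Kx^*\|_\infty\le\Lambda_{K+1}\delta_K$ are summable. Hence $\Pi^Kx^*$ converges uniformly, necessarily to $x^*$, and Lemma 3.1 applies to $y=\Pi^Kx^*$ for large $K$.

Solutions of limited smoothness need no separate argument. Case (a) below contains [1, Theorem 3.9].

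**Theorem 3.4.** *Assume H1–H4, and let $\Omega=[-1,1]^m$. Then $(SO(K))$ has a solution for all large $K$ in each of the following cases:*

*(a) $m=1$, $W$ is the Chebyshev weight, and $x^*$ is Lipschitz;*

*(b) $m\le3$, $W$ is the tensor Chebyshev weight, and $x^*$ has Lipschitz first derivatives;*

*(c) $m=1$, $W$ is the Legendre weight, and $x^*$ has a Lipschitz first derivative.*

**Proof.** By Section 2, $\Lambda_KE_K(x^*)$ is $O(K^{-1/2})$, $O(K^{m/2-2})$, and $O(K^{-1})$, respectively. Apply Theorem 3.3. □

**Discussion.** Once solutions exist, the conditional convergence argument of [1, Theorems 3.1 and 3.10] applies unchanged. It is already short, and we recall it only for completeness. Assume H2 and that $f$ and $\nabla_xf$ are continuous. Let $x^K$ be Kuhn–Tucker points of $(SO(K))$, and let $\lambda^K\in V_K^p$ have their multipliers as coefficients. Differentiating the Lagrangian $\langle f(x)+\lambda^Tg(x)\rangle$ with respect to the coefficients gives
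$$
\big\langle P_k\big(\nabla_xf(x^K)+\nabla_xg(x^K)^T\lambda^K\big)\big\rangle=0,\qquad \langle P_k\,g(x^K)\rangle=0,\qquad k\le M_K.
$$
Suppose that the pairs $(x^K,\lambda^K)$ are uniformly bounded and equicontinuous, which is the purpose of the coefficient bounds assumed in [1, Theorem 3.10]. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Along any such subsequence we may pass to the limit for each fixed $k$. The two limiting residuals are continuous and orthogonal to every polynomial, so they vanish. The limit thus satisfies the first-order optimality conditions of $(O)$ at every $\omega$.

## 4. An Example

We show that the condition $cC_G<1$ in H4 cannot be replaced by $cC_G\le1$. The mechanism is the familiar singularity of the finite sections of a shift operator [2].

Take $m=n=p=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $W$ be the uniform density on the annulus $\Omega=\{z:1\le|z|\le3\}$, and let
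$$
f(x,z)=|x|^2,\qquad g(x,z)=\frac{z}{|z|}\,x-e^{\bar z}.
$$

**Proposition 4.1.** *For this problem, $x^*$ is smooth, the basis has polynomial growth, H1–H3 hold, and (3.1) holds with $cC_G=1$. However, $(SO(K))$ is infeasible for every $K$.*

**Proof.** The only feasible point of $(O)$ is $x^*(z)=\bar ze^{\bar z}/|z|$, which is smooth. Conditions H1 and H2 are clear. The matrices $A$ and $B=A^{-1}$ are rotations, so $C_G=1$ and (3.1) holds with $c=1$.

The square with vertices $1$, $3$, and $2\pm i$ lies in $\Omega$, and its rotations about the origin cover $\Omega$. The Legendre bound of Section 2, applied on each rotated square, gives $\|u\|_\infty\le C'(K+1)^2\|u\|_W$ for $u\in V_K^1$, with $C'$ independent of $K$. Hence (2.2) holds.

Since $z^K$ is a complex linear combination of $P_0,\dots,P_{M_K}$, a feasible $x$ would satisfy $\langle z^Kg(x)\rangle=0$. Every $x\in V_K^2$ is a complex linear combination of the monomials $z^a\bar z^b$ with $a+b\le K$. The function $z^{K+1+a}\bar z^b/|z|$ has angular frequency $K+1+a-b\ge1$, so its mean is zero. Expanding the exponential, we obtain
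$$
\langle z^Kg(x)\rangle=-\langle z^Ke^{\bar z}\rangle=-\frac{\langle|z|^{2K}\rangle}{K!}\ne0.
$$
Thus no $x\in V_K^2$ is feasible. □

## 5. Conclusions

Under the small variation condition, projecting a pointwise right inverse of the constraint Jacobian gives an approximate right inverse of the discrete Jacobian. This observation reduces the solvability theorem of [1] to the contraction principle and Jackson's theorem, and it yields the sharp threshold $cC_G<1$. We have not addressed the convergence of the discrete minimizers without an a priori compactness assumption, a question raised in [1].
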